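# Multiplication and Transposition in the Ultra-Wide Word Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ultra-Wide Word model (UW-RAM) extends the $w$-bit word-RAM with operations on words of $w^2$ bits. In the word-RAM, lookup tables of $O(2^{\varepsilon w})$ words can replace the multiplication instruction. We ask what can replace it in the UW-RAM, for $w$ a power of two. We show that, given such tables, multiplying two wide words and transposing a wide word as a $w\times w$ bit matrix reduce to each other in constant time. Thus an instruction that consists only of wires is as powerful as a $w^2$-bit multiplier. With the restricted instruction set of the model, both operations require $\Omega(\log w)$ time, even with arbitrary tables, bounded error, and any additional instructions that return one regular word. The gap extends to data structures. For dynamic prefix sums on $n$ values of $w$ bits with update time $w^{O(1)}$, the optimal query time in the restricted UW-RAM is $\Theta(\log(2+\log n/\log w))$. In particular, the known $O(\log\log n)$ bound is optimal for $w=\Theta(\log n)$, whereas constant time is possible with multiplication.

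## 1 Introduction

Farzan, López-Ortiz, Nicholson, and Salinger [14] proposed the Ultra-Wide Word model as a way of obtaining parallel speedups from sequential programs. The model has an arithmetic unit for *wide words* of $w^2$ bits, and it can access $w$ regular words of memory at once. As in the word-RAM, one can choose among a restricted instruction set, one with multiplication, and one with all $\mathsf{AC}^0$ operations.

In the word-RAM with $w=\Theta(\log n)$, the absence of multiplication costs little. A product can be assembled from a constant number of lookups in a table of $O(\sqrt n)$ words. In the UW-RAM a table cannot be indexed by a constant fraction of a wide word, although $w$ small lookups can be made in parallel.

The known algorithms suggest that the choice now matters. Bille, Gørtz, and Skjoldjensen [8] support dynamic prefix sums in $O(\log\log n)$ time with the restricted instructions and in constant time with multiplication. They caution that multiplication is not in $\mathsf{AC}^0$ and is probably impractical on wide words. Later data structures for predecessor search [9] and range minima [7] do not multiply entire wide words.

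This leads to our question: *once tables are allowed, what does a wide multiplier provide that the rest of the UW-RAM does not?* The answer is that it moves bits between many blocks at once. Tables can do all the arithmetic, and one fixed permutation of the bits does all the remaining work.

**Summary of Results.** Throughout, $w$ is a power of two. By *small tables* we mean $O(2^{\varepsilon w})$ words that depend only on $w$ and are computed in $O(2^{\varepsilon w})$ time, for an arbitrary fixed $0<\varepsilon<1$. For $w=\Theta(\log n)$ this cost can be made $O(\sqrt n)$.

- With small tables, the UW-RAM with multiplication and the UW-RAM with bit-matrix transposition simulate each other with constant slowdown (Theorem 1). In particular, the $\mathsf{AC}^0$ version of the model with small tables simulates the multiplication version.

- With neither instruction, both operations take $\Omega(\log w)$ time, which is tight given small tables. The bound allows arbitrary tables, bounded error, and any instruction with a one-word result. More generally, if each block of a wide result may depend on $k$ words, $3\le k\le w$, the optimal time is $\Theta(\log w/\log k)$ (Theorem 2).

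- In the restricted UW-RAM, dynamic prefix sums on $\Theta(w)$-bit values with update time $w^{O(1)}$ have query time $\Theta(\log(2+\log n/\log w))$ (Theorems 3 and 4). The lower bound allows amortization, bounded error, and any amount of addressable memory. It proves the structure of [8] optimal for $w=\log^{O(1)}n$.

Together these results distinguish three instruction sets. The table assumes small tables and, in the last column, $w$-bit values and update time $w^{O(1)}$.

| Instruction set | Multiply or transpose | Prefix sum query |
|---|---|---|
| restricted | $\Theta(\log w)$ | $\Theta(\log(2+\log n/\log w))$ |
| with the sum of all blocks | $\Theta(\log w)$ | $O(1)$ |
| with transposition, or with multiplication | $O(1)$ | $O(1)$ |

Section 2 describes the model and earlier work. Section 3 gives the two simulations. Sections 4 and 5 give the bounds for single operations and for prefix sums, and Section 6 concludes.

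## 2 The Ultra-Wide Word-RAM Model

### 2.1 Instruction Sets

Logarithms are in base 2. We write $w=2^\ell$ and assume that $w$ exceeds a suitable constant. Memory consists of $w$-bit words with $w$-bit addresses, and there are constantly many wide registers. A wide word $W$ has blocks $W_0,\dots,W_{w-1}$ of $w$ bits each. Bit $W_j[t]$ has weight $2^{jw+t}$, and we say that it is at *position* $(j,t)$. The positions with the same $t$ form *column* $t$.

The *restricted* UW-RAM [14] has addition, subtraction, shifts, and Boolean operations on regular and wide words. It also has *compress*, which collects the bits $W_j[0]$ in one block, and its inverse, *spread*. Memory can be accessed one word at a time, in runs of $w$ consecutive words, or by *content*. A content read sets $W_j\gets \mathrm{MEM}[\mathit{base}+W_j]$ for all $j$. A content write sets $\mathrm{MEM}[\mathit{base}+V_j]\gets W_j$ for all $j$, where the addresses are distinct. Every instruction takes constant time.

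The *multiplication* UW-RAM adds the product of two wide words modulo $2^{w^2}$. The *transposition* UW-RAM instead adds the instruction that moves the bit at each position $(j,t)$ to $(t,j)$.

### 2.2 UW-RAM Subroutines

Let $c\ge 4/\varepsilon$ be a constant power of two, and let $s=w/c$. We divide each block into $c$ *segments* of $s$ bits. A map is *fixed* if it depends only on $w$ and $\varepsilon$ and can be evaluated in $w^{O(1)}$ time. We use two subroutines.

- **Segment map.** Each segment of the result is a fixed function of the corresponding segments of two wide words. The function may vary between segments.
- **In-block move.** Each bit of the result is either 0 or a copy of a fixed bit in the same block of the operand. The pattern may vary between blocks.

**Lemma 1.** *With small tables, any segment map or in-block move takes constant time in the restricted UW-RAM.*

The proof is a direct use of parallel lookups and appears in the Appendix.

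### 2.3 Relation to Other Work

In the word-RAM, Brodnik, Miltersen, and Munro [11] give upper and lower bounds for computing without multiplication. Andersson, Miltersen, and Thorup [3] replace the particular multiplications used by fusion trees with $\mathsf{AC}^0$ instructions. A general replacement needs tables of size $2^{w^{\Omega(1)}}$, since otherwise it would give constant-depth circuits for parity smaller than Håstad's bound [18] permits. That bound does not apply to tables of size $2^{\varepsilon w}$, and Theorem 1 shows that these suffice.

Our multiplication algorithm uses the Fourier method [23] over a prime field [21]. Grouping the stages of a transform into batches is standard in external memory [1]. Lookups were used for multiplication by Schönhage [22] and for transforms by Alman [2].

The reverse simulation builds on Harvey and van der Hoeven [17], who reduce transposition to multiplication on Turing machines. From them we take the idea of transforming all columns with one product, using Bluestein's identity [10]. For one-bit entries their reduction incurs overheads involving iterated logarithms. In our model we avoid any nonconstant overhead by reducing transposition to column rotations (compare [12]) and performing the rotations in two phases.

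The classical lower bounds for transposition [15, 1] treat the entries as indivisible, which table lookups do not. Our lower bounds track how dependencies grow, as is done for PRAMs [13, 4]. However, carries and compress depend on all blocks at once. We charge for them separately, much like the common bits in Valiant's work [24].

For prefix sums we combine this argument with the epochs of Fredman and Saks [16] and the bit-reversal order used by Pătraşcu and Demaine [20]. Their cell-probe bounds give nothing here, because one instruction makes $w\ge\log n$ probes. Counting wide accesses cannot help either, since a constant number suffices [8].

## 3 Simulation of Multiplication and Transposition

Linnik's theorem [19] states that, for $a\ge 2$, the least prime congruent to 1 modulo $a$ is $a^{O(1)}$. Let $p$ be the least prime congruent to 1 modulo $w^4$. Then $w^4<p\le w^{O(1)}$, and $\mathbb F_p$ has elements of every order dividing $w^4$. The prime and these elements can be found by exhaustive search in $w^{O(1)}$ time.

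Let $d$ be the power of two with $\ell/2<d\le\ell$. Let $f$ be the least power of two with $2^f>wp^2$. Then $f=\Theta(\log w)$, the ratio $f/d$ is an integer bounded by a constant, and $f$ divides $s$.

We store elements of $\mathbb F_p$ as integers in $[0,p)$, in aligned *fields* of $f$ bits. One segment map can reduce all fields modulo $p$, multiply them by fixed constants, or multiply two wide words field by field in $\mathbb F_p$. All constant-time claims in this section assume small tables.

### 3.1 Implementing Multiplication with Transposition

We first show how to move bits freely, using the classical three-stage routing argument [5].

**Lemma 2.** *Fix an injective partial map from the bit positions of $O(1)$ wide words to those of $O(1)$ other wide words. With small tables, the transposition UW-RAM can move the bits according to this map, filling the other target positions with 0, in constant time.*

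*Proof.* We treat each pair of a source word and a target word separately and combine the results with OR. After masking out the source bits that do not go to the target word, it suffices to implement a fixed permutation of $w^2$ positions.

Form a bipartite multigraph with one edge per bit, joining its source block to its target block. The graph is $w$-regular, so by König's theorem it has a proper edge coloring with colors $0,\dots,w-1$, computable in polynomial time. A bit of color $\gamma$ that must go from $(j,t)$ to $(j',t')$ follows the route
$$(j,t)\to(j,\gamma)\to(\gamma,j)\to(\gamma,j')\to(j',\gamma)\to(j',t').$$
The second and fourth moves are transpositions. The others are in-block moves, and no two bits collide because the coloring is proper. ∎

Let $N=2w^2/d$. This is a power of two that divides $w^4$, and a vector in $\mathbb F_p^N$ occupies $2f/d=O(1)$ wide words.

We claim that the Fourier transform of such a vector takes constant time. The radix-2 algorithm consists of a fixed permutation followed by $\log N\le 2\ell$ stages. Stage $g$ applies a fixed linear map to each pair of entries whose indices differ only in bit $g$. Put $\lambda=\log(s/f)$, which is at least $\ell/2$ for large $w$. We can therefore split the stages into at most four batches of at most $\lambda$ consecutive stages.

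For one batch, choose $\lambda$ index bits that include those used by its stages. Put two entries in the same class if their indices agree on all other bits. The batch acts on each class separately, and a class has $2^\lambda=s/f$ entries, so it fills exactly one segment. We move each class into a segment by Lemma 2, perform the batch with segment maps, and move the entries back. This proves the claim, and the inverse transform is computed in the same way.

**Algorithm 1** multiply$(X,Y)$

1. Split $X$ and $Y$ into $d$-bit digits. Move each digit to its own field, and pad both vectors with zeros to length $N$.
2. Transform both vectors, multiply them entry by entry, and invert the transform. Call the result $z_0,\dots,z_{N-1}$.
3. For $0\le r<f/d$, form $Z^{(r)}=\sum_{i\equiv r \ (\mathrm{mod}\ f/d)}z_i2^{di}$, discarding the bits of weight $2^{w^2}$ or more.
4. Return the sum of the $Z^{(r)}$.

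Step 2 computes the convolution of the digit sequences modulo $p$, and the padding prevents wraparound. Each coefficient of the integer convolution is less than $(w^2/d)\,2^{2d}\le w^4<p$. Hence the $z_i$ are exact and $XY=\sum_i z_i2^{di}$.

In Step 3 the terms of one sum occupy disjoint bit ranges $[di,di+f)$. Thus Steps 1 and 3 are instances of Lemma 2. Step 4 consists of $O(1)$ wide additions, so the algorithm takes constant time.

### 3.2 Implementing Transposition with Multiplication

The main step is to rotate different columns by different amounts.

**Lemma 3.** *Let field $e$ of block $j$ hold $x_{j,e}\in\mathbb F_p$, and let $r_0,\dots,r_{w/f-1}$ be fixed integers. With small tables, the multiplication UW-RAM can move every $x_{j,e}$ to field $e$ of block $(j+r_e)\bmod w$ in constant time.*

*Proof.* Let $\zeta\in\mathbb F_p$ have order $2w$. For all $0\le v<w$ and all $e$, we first compute
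$$y_{v,e}=\sum_{j=0}^{w-1}x_{j,e}\,\zeta^{2jv}=\zeta^{v^2}\sum_{j=0}^{w-1}\bigl(x_{j,e}\,\zeta^{j^2}\bigr)\,\zeta^{-(v-j)^2}.$$
Let $a_{j,e}=x_{j,e}\zeta^{j^2}$ and $\kappa_u=\zeta^{-(u-w)^2}$, regarded as integers in $[0,p)$. A segment map produces $A=\sum_{j,e}a_{j,e}2^{jw+ef}$. We multiply it by the constant $K=\sum_{u=0}^{2w-1}\kappa_u2^{uw}$. Cutting both numbers into pieces of $w^2/2$ bits gives the full product with $O(1)$ wide operations.

Taking $\kappa_u=0$ outside $[0,2w)$, we have
$$AK=\sum_{u,e}\Bigl(\sum_j a_{j,e}\,\kappa_{u-j}\Bigr)2^{uw+ef}.$$
Every inner sum is less than $wp^2<2^f$, so no field overflows. Field $e$ of block $w+v$ therefore holds $\sum_j a_{j,e}\kappa_{w+v-j}$. A segment map on blocks $w,\dots,2w-1$ of the product reduces this modulo $p$ and multiplies it by $\zeta^{v^2}$, which gives $y_{v,e}$.

For each $e$, the sequence $(y_{v,e})_v$ is the Fourier transform of $(x_{j,e})_j$. Rotating the latter by $r_e$ multiplies $y_{v,e}$ by $\zeta^{2r_ev}$. We apply these factors with a segment map. We then invert the transforms by repeating the procedure with $\zeta^{-1}$ in place of $\zeta$ and scaling by $w^{-1}$. ∎

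Transposition is the composition of three moves, with coordinates taken modulo $w$:
$$(j,t)\to(j,\,t-j)\to(t,\,t-j)\to(t,j). \tag{1}$$
The first and last are in-block moves. The middle one is the *skew*, which rotates every column $t$ by $t$ blocks.

Lemma 3 does not give the skew directly. It handles only $w/f$ different amounts, and storing each bit in its own field would take $\Theta(\log w)$ wide words. We therefore use two phases.

Let $q=2^{\lceil \ell/2\rceil}$. In the first phase we rotate column $t$ by $t\bmod q$, and in the second by $t-(t\bmod q)$. Each amount is shared by $w/q$ columns in the first phase and by $q$ columns in the second. Both numbers are powers of two and at least $\sqrt{w/2}\ge d$. In each phase, the columns can thus be partitioned into $w/d$ groups of $d$ columns that have a common amount.

Within a block, the bits of one group form an integer less than $2^d<p$. In-block moves distribute these integers over $f/d=O(1)$ wide words, with each group using the same field in every block. We apply Lemma 3 to each of these words, and return the bits to their columns with in-block moves and OR. Each phase takes constant time.

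The two simulations use only constantly many different segment maps and in-block moves, so their tables together are small. We have proved the following.

**Theorem 1.** *With small tables, the transposition UW-RAM multiplies two wide words in constant time, and the multiplication UW-RAM transposes a wide word in constant time. Hence each model, with small tables, simulates the other with constant slowdown.*

Transposition is an $\mathsf{AC}^0$ operation, so Theorem 1 and Lemma 2 give the next result.

**Corollary 1.** *With small tables, the $\mathsf{AC}^0$ UW-RAM simulates the multiplication UW-RAM with constant slowdown, and the multiplication UW-RAM performs any fixed permutation of the $w^2$ bits of a wide word in constant time.*

## 4 Lower Bound for the Restricted Model

### 4.1 Machines of Bounded Fan-in

We prove the lower bounds in a stronger model. A *machine of fan-in $k\ge 3$* has $w$ *lanes* and at most $2^{2w}$ memory cells of $w$ bits. The initial memory may contain arbitrary tables. An operation has a random string and possibly an argument. These, together with all bits announced so far in the operation, form the *public state*, which determines when the operation halts. Other inputs and all outputs are stored in designated cells.

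In one step, each lane reads up to $k$ cells, one after another, and may then write one cell. The addresses and the written value are arbitrary functions of the lane number, the public state, and the values the lane has read so far in this step. All reads precede all writes, and the lowest-numbered lane wins a write conflict.

In addition, $w$ bits are *announced* in each step. There are two variants.

- In a *local* machine, lane $j$ chooses bit $j$ from the public state and the values it has read in this step.
- In a *global* machine, the $w$ bits are an arbitrary function of the public state and the entire memory at the start of the step.

Every local machine is also global.

**Lemma 4.** *A local machine of fan-in 3 executes each instruction of the restricted UW-RAM in $O(1)$ steps. The same holds for any blockwise instruction, that is, one that applies arbitrary functions to corresponding blocks of two wide words. A global machine of fan-in 3 also executes any instruction with a one-word result in $O(1)$ steps.*

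*Proof.* Keep the registers in reserved cells, with lane $j$ in charge of block $j$ and lane 0 in charge of the regular instructions.

For a blockwise instruction, including the Boolean ones, a lane reads two blocks. For a shift it reads the amount and two blocks, and for spread it reads block 0. A content read needs the base, one block, and the addressed cell. A content write needs the base and two blocks. The other memory accesses are handled in the same way.

For compress, each lane announces its bit, and the result is written in the next step. For addition, each lane announces whether its pair of blocks generates a carry, and then whether it propagates one. All carries are now public, so each lane can write its block of the sum. Subtraction and comparisons are analogous. The outcome of every jump is announced, which keeps the program counter public.

Finally, a global machine announces a one-word result and then writes it. ∎

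Blockwise instructions include the componentwise multiplication of [9]. Instructions with a one-word result include the sum and the minimum of all blocks.

To follow the flow of information, consider a run from a memory $M$ in which each cell carries at most one *label* from $\{1,\dots,h\}$. Call the work of one lane in one step an *action*. The label set of an action is the union of the label sets of the cells it reads. When a cell is written, its label set is replaced by that of the winning action. Announcements do not carry labels. An action is *$i$-marked* if its set contains $i$.

**Lemma 5.** *(a) An action in step $t$, or a cell after step $t$, has at most $k^t$ labels.*

*(b) Suppose we are given the argument, the random string, the set of $i$-marked actions, all announced bits, and a memory $M'$ that agrees with $M$ on the cells not initially labelled $i$. Then we can compute a memory that agrees with the final memory on every cell whose final label set does not contain $i$. For a local machine, the only announced bits needed are those of the $i$-marked actions.*

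*Proof.* Part (a) follows by induction on $t$.

For (b), simulate the run from $M'$, omitting all $i$-marked actions. We show by induction that after each step the public state is correct, as is every cell whose label set in the true run does not contain $i$.

In the true run, an unmarked action reads only cells without label $i$. By induction on its reads, it uses the same addresses and sees the same values in the simulation. It therefore attempts the same write and, in a local machine, announces the same bit. The remaining announced bits are given, so the public state stays correct.

It follows that the writes attempted in the simulation are a subset of the true ones. Consider a cell without label $i$ after the step. If no lane wrote it in the true run, then none writes it in the simulation, and it was correct before. Otherwise the true winner is unmarked, and it also wins in the simulation. ∎

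### 4.2 Transposition and Multiplication

**Theorem 2.** *Let $3\le k\le w$. A global machine of fan-in $k$ that transposes a wide word, or multiplies two wide words, in at most $T$ steps with success probability at least $2/3$ on every input has $T=\Omega(\log w/\log k)$. A deterministic local machine of fan-in $k$ achieves $T=O(\log w/\log k)$ for both problems.*

*Proof.* For transposition we show that
$$16(T+1)\,k^T>w. \tag{2}$$
Since $T+1\le 2^T$, this gives the bound. Let $h$ be the least power of two with $h\ge 2k^T$. If $h>w$, then $2k^T>w$ and (2) holds. Otherwise, partition the input blocks into $h$ groups of $R=w/h$ blocks, and label each input block with its group. Other cells have no label.

Fix the random string so that the machine is correct on at least $2/3$ of all inputs, and consider such an input. By Lemma 5(a), the output blocks have at most $wk^T\le wh/2$ labels in total. So there are a label $i$ and a set $J$ of $w/2$ output blocks none of which has label $i$. We encode the input by listing:

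1. $i$ and $J$, in $\log h+w$ bits;
2. the set of $i$-marked actions and all announced bits, in $2wT$ bits;
3. all input bits, except the $Rw/2$ bits that lie in a block of group $i$ and in a column whose index is in $J$.

Item 3 includes all blocks outside group $i$, so Lemma 5(b) recovers the output blocks in $J$. These are the input columns indexed by $J$, and they contain the missing bits. The encoding is therefore injective on more than $2^{w^2-1}$ inputs, and
$$Rw/2<2wT+w+\log h+1\le 2w(T+1).$$
Thus $R<4(T+1)$. Since $h<4k^T$ and $w=hR$, we obtain (2). This argument does not use any bound on the size of the memory.

Now suppose that a machine multiplies in $T\ge1$ steps. Section 3.2 transposes with $O(1)$ products and $O(1)$ restricted instructions. Compute each product a constant number of times, with independent randomness and separate copies of the initial memory, and take the most frequent result. By Lemma 4, this transposes in $O(T)$ steps with error at most $1/3$. The lower bound for multiplication follows.

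For the upper bound, each in-block move in (1) takes one step. We perform the skew in $\lceil\log_k w\rceil$ steps. In step $g$, every column whose index has base-$k$ digit $e$ in position $g$ is rotated by $ek^g$ blocks, so a lane reads at most $k$ blocks. Multiplication then follows from Theorem 1 and Lemma 4. ∎

If we use base 2 in the last construction, each step of the skew is a constant number of masks, shifts, and ORs. This yields the following.

**Corollary 2.** *In the restricted UW-RAM with small tables, transposition and multiplication take $\Theta(\log w)$ time. The lower bound holds even with arbitrary tables, error probability $1/3$, all blockwise instructions, and all instructions with a one-word result.*

## 5 Dynamic Prefix Sums

Corollary 2 leaves open whether a data structure can avoid the slow operations by choosing its representation well. We show that for prefix sums it cannot.

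Let $n\le 2^w$ be a power of two, and let $1\le m\le w$. We maintain an array $A[0..n-1]$ of integers modulo $2^m$, initially zero. The operation $\mathit{update}(u,\Delta)$ adds $\Delta$ to $A[u]$, and $\mathit{retrieve}(x)$ returns $\sum_{u\le x}A[u]$.

### 5.1 Lower Bound

A structure has *amortized times* $t_u,t_q\ge1$ if, on every sequence of $2n$ updates and $2n$ retrieves, the expected total time is at most $2nt_u$ for the updates and at most $2nt_q$ for the retrieves. Retrieves may modify the memory.

The idea is to label each cell with the epoch in which it was last written. In a fast retrieve, a typical epoch does not reach the output cell and marks few actions. Lemma 5 then describes the contribution of that epoch in fewer bits than its entropy.

**Theorem 3.** *Suppose that a local machine of fan-in $k$ maintains prefix sums with amortized times $t_u$ and $t_q$, and that each retrieve is correct with probability at least $2/3$. Then*
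$$t_q=\Omega\!\left(\frac{\log(2+Q)}{\log k}\right),\qquad\text{where}\quad Q=\frac{m}{w\log(2w/m)}\cdot\frac{\log n}{\log(wt_u)}.$$

*Proof.* Let $\beta$ be the least power of two that is at least $64w^2(t_u+t_q)$, and set
$$h=\lfloor\log_\beta(n/2)\rfloor,\qquad T=\lceil 40t_q\rceil .$$
Since $Q\le\log n\le w$, we may assume $t_q\le w$, so $\log\beta=O(\log(wt_u))$. If $m<8$ or $h<1$, then $Q=O(1)$ and there is nothing to prove. Otherwise $h=\Omega(\log n/\log(wt_u))$. Put $\rho=k^T/h$. It suffices to show that
$$\rho>1/12\qquad\text{or}\qquad \rho\log(12/\rho)\ge m/(8w). \tag{3}$$
Indeed, either alternative gives $\rho=\Omega(m/(w\log(2w/m)))$, so $k^T=\Omega(Q)$ and the theorem follows. We assume $\rho\le1/12$ and prove the second alternative.

*The operations.* There are $2n$ rounds, numbered from 0. Round $u$ performs $\mathit{retrieve}(q_u)$ and then $\mathit{update}(\mathrm{rev}(u\bmod n),\Delta_u)$. Here $\mathrm{rev}$ reverses the $\log n$ bits of its argument, and all $q_u$ and $\Delta_u$ are independent and uniform.

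Choose $\tau$ independently and uniformly from $\{n,\dots,2n-1\}$, and let $M$ be the memory just before round $\tau$. Going backwards from this moment, epoch 1 consists of the last $\beta$ rounds, epoch 2 of the preceding $\beta^2$ rounds, and so on up to epoch $h$. These are at most $2\beta^h\le n$ rounds in total. A cell of $M$ has label $i$ if it was last written in epoch $i$.

*A typical epoch has little influence.* The retrieve in round $\tau$ takes expected time at most $2t_q$, so it exceeds $T$ steps with probability at most $1/20$. Cut it off after $T$ steps.

Choose $i\in\{1,\dots,h\}$ uniformly and independently. Let $\sigma\in\{*,0,1\}^{wT}$ list the announced bit of each $i$-marked action, with $*$ in all other places. By Lemma 5(a), a symbol belonging to step $t$ differs from $*$ with probability at most $k^t/h\le\rho\,2^{t-T}$. A symbol that differs from $*$ with probability at most $\alpha\le 1$ has entropy at most $\alpha\log(6/\alpha)$. Hence
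$$H(\sigma)\le w\sum_{g\ge0}\rho\,2^{-g}\bigl(\log(6/\rho)+g\bigr)=2w\rho\log(12/\rho). \tag{4}$$

Say that the retrieve *fails* if it is incorrect, if it is cut off, or if its output cell ends with label $i$. By Lemma 5(a) the last event has probability at most $\rho$, so
$$\Pr[\text{failure}]\le \tfrac13+\tfrac1{20}+\tfrac1{12}=\tfrac7{15}. \tag{5}$$

*Every epoch has large entropy.* Now fix $i$ and put $L=\beta^i$. The rounds of epoch $i$ cover all residues modulo $L$. By bit reversal, the epoch therefore makes exactly one update in each aligned interval of $n/L$ array positions.

Choose $r$ independently and uniformly from $\{0,\dots,2n/L-1\}$. For $0\le a<L/2$, let $x_a=r+2an/L$, and let $y_a$ be the correct answer to $\mathit{retrieve}(x_a)$ just before round $\tau$. Let $Z$ consist of $\tau$, $r$, all random strings of the machine, all $q_u$, and all $\Delta_u$ outside epoch $i$.

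The intervals $(x_{a-1},x_a]$ are disjoint, and each contains an aligned interval of length $n/L$, hence an update of epoch $i$. Given $Z$, the differences $y_a-y_{a-1}$ are thus independent and uniform. Therefore
$$H(y_0,\dots,y_{L/2-1}\mid Z)\ge (L/2-1)\,m. \tag{6}$$

*Describing the answers.* Let $C$ list the cells written in epochs $1,\dots,i-1$, with their contents in $M$. These epochs have fewer than $2L/\beta$ rounds. Since $\tau$ is independent of the execution, their expected total time is at most
$$\frac{2L}{\beta n}\cdot 2n(t_u+t_q)\le \frac{L}{16w^2}.$$
A step writes at most $w$ cells, and $C$ has a prefix-free encoding with at most $4w$ bits per cell and one final bit. Thus $H(C)\le L/4+1\le L/2$.

The memory at the start of epoch $i$ is determined by $Z$. Overwriting it with $C$ gives a memory $M'$ that agrees with $M$ on all cells not labelled $i$.

For each $a$ separately, consider running $\mathit{retrieve}(x_a)$ from $M$ in place of the retrieve of round $\tau$, with the same random string and cutoff. Let $\sigma_a$ be its string for label $i$, and let $\pi_a$ be its failure probability. By Lemma 5(b), the triple $(Z,C,\sigma_a)$ determines a value that equals $y_a$ unless this run fails. Fano's inequality gives $H(y_a\mid Z,C,\sigma_a)\le 1+m\pi_a$. With (6) we get
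$$(L/2-1)\,m\le H(C)+\sum_a\bigl(H(\sigma_a)+1+m\pi_a\bigr).$$
Dividing by $L/2$ and using $L\ge64$,
$$\tfrac{31}{32}\,m\le 2+\mathbb E_a\bigl[H(\sigma_a)+m\pi_a\bigr]. \tag{7}$$

*Averaging over the epochs.* For every $i$, a uniform choice of $a$ makes $x_a$ uniform on the array and independent of $\tau$, the random strings, and the earlier operations. So choosing $i$ and then $a$ uniformly reproduces the experiment of (4) and (5). The average of $\pi_a$ is at most $7/15$, and the average of $H(\sigma_a)$ is $H(\sigma\mid i,a)\le H(\sigma)$.

Since $31/32-7/15>1/2$, averaging (7) gives
$$m/2\le 2+2w\rho\log(12/\rho).$$
As $m\ge8$, this implies (3). ∎

### 5.2 A Matching Data Structure

The structure of [8] is a Fenwick tree whose cells are accessed in parallel. To match Theorem 3 for large $w$ as well, we use a tree of higher degree (compare [6]).

Let $B=2^{\lfloor \ell/2\rfloor}$ if $\log n\le\sqrt w$, and let $B=2$ otherwise. Indices have $D=\lceil\log_B n\rceil$ digits in base $B$. In both cases $(B-1)D\le w$ and $\log D=O(\log(2+\log n/\log w))$. In the second case the latter bound holds because $\log w<2\log\log n$.

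Write $\langle v\rangle_g$ for $v$ with its $g$ lowest digits set to zero. For $0<v<n$ with lowest nonzero digit in position $g$, we store
$$F[v]=\sum_{\langle v\rangle_{g+1}\le u<v}A[u].$$
We set $F[0]=0$ and keep the sum of the whole array separately. Arithmetic is modulo $2^w$, and answers are reduced modulo $2^m$.

**Update.** The entries of $F$ that include $A[u]$ are those with $v=\langle u\rangle_{g+1}+eB^g$ and $v>u$, where $0\le g<D$, $1\le e<B$, and $eB^g<n$. We assign one block to each pair $(g,e)$ and copy $u$ and $\Delta$ to all blocks. Two precomputed masks give all the values $v$, and a blockwise comparison selects those with $v>u$. The selected addresses are distinct, and each remaining block is directed to its own dummy cell. A content read, a blockwise addition, and a content write complete the update.

**Retrieve.** Let $x'=x+1$. If $x'=n$, we return the stored total. Otherwise the intervals $[\langle x'\rangle_{g+1},\langle x'\rangle_g)$ partition $[0,x')$. Block $g<D$ reads $F[\langle x'\rangle_g]$ if digit $g$ of $x'$ is nonzero, and all other blocks read $F[0]$. These addresses are again obtained by masks and a blockwise comparison. We then sum the first $D$ blocks with $\lceil\log D\rceil$ shifts and blockwise additions.

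**Theorem 4.** *The restricted UW-RAM supports update in $O(1)$ time and retrieve in $O(\log(2+\log n/\log w))$ time, both in the worst case, using $n+O(w)$ words.*

Theorems 3 and 4 and Lemma 4 determine the complexity of the problem.

**Corollary 3.** *For $m=\Theta(w)$ and amortized update time $w^{O(1)}$, the optimal retrieve time in the restricted UW-RAM is $\Theta(\log(2+\log n/\log w))$. For $w=\log^{O(1)}n$ this is $\Theta(\log\log n)$. The lower bound holds even with amortization, error probability $1/3$, arbitrary tables, and all blockwise instructions.*

The constant-time structure of Farzan et al. [14] assumes $m\log n\le w$. Theorem 3 shows that some such assumption is needed: in the restricted model, constant retrieve time with update time $w^{O(1)}$ forces $m\log n=O(w\log^2 w)$.

The only step of our structure that is not constant time is the final sum. An instruction that sums all blocks therefore gives constant time. So does multiplication [8], and by Theorem 1 so does transposition with small tables. By Corollary 2, however, the sum instruction does not speed up multiplication. This completes the table in Section 1.

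## 6 Conclusions

Given small tables, adding multiplication to the UW-RAM is equivalent to adding one permutation of the bits of a wide word. No collection of blockwise instructions and instructions with one-word results can take its place in constant time. The restricted instruction set also has a provable cost for dynamic prefix sums, which we determined for word-size values.

The constants in our simulations are large, and we make no claim that they are practical. We leave open whether division of wide words also reduces to transposition in constant time, and whether an instruction that returns all prefix sums of the blocks is strictly weaker than transposition.

## References

1. A. Aggarwal, J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM* 31, 1988.
2. J. Alman. Faster Walsh-Hadamard transform and matrix multiplication over finite fields using lookup tables. arXiv:2211.04643.
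3. A. Andersson, P. B. Miltersen, M. Thorup. Fusion trees can be implemented with $\mathsf{AC}^0$ instructions only. *Theor. Comput. Sci.* 215, 1999.
4. P. Beame. Limits on the power of concurrent-write parallel machines. *Inf. Comput.* 76, 1988.
5. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.
6. P. Bille, A. R. Christiansen, N. Prezza, F. R. Skjoldjensen. Succinct partial sums and Fenwick trees. SPIRE 2017.
7. P. Bille, I. L. Gørtz, M. Pérez-López, T. Stordalen. Dynamic range minimum queries on the ultra-wide word RAM. arXiv:2411.16281.
8. P. Bille, I. L. Gørtz, F. R. Skjoldjensen. Partial sums on the ultra-wide word RAM. arXiv:1908.10159.
9. P. Bille, I. L. Gørtz, T. Stordalen. Predecessor on the ultra-wide word RAM. arXiv:2201.11550.
10. L. I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.
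11. A. Brodnik, P. B. Miltersen, J. I. Munro. Trans-dichotomous algorithms without multiplication: some upper and lower bounds. WADS 1997.
12. B. Catanzaro, A. Keller, M. Garland. A decomposition for in-place matrix transposition. PPoPP 2014.
13. S. Cook, C. Dwork, R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. *SIAM J. Comput.* 15, 1986.
14. A. Farzan, A. López-Ortiz, P. K. Nicholson, A. Salinger. Algorithms in the ultra-wide word model. TAMC 2015. arXiv:1411.7359.
15. R. W. Floyd. Permuting information in idealized two-level storage. In *Complexity of Computer Computations*, 1972.
16. M. Fredman, M. Saks. The cell probe complexity of dynamic data structures. STOC 1989.
17. D. Harvey, J. van der Hoeven. Integer multiplication is at least as hard as matrix transposition. arXiv:2503.22848.
18. J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.
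19. Yu. V. Linnik. On the least prime in an arithmetic progression I, II. *Mat. Sbornik* 15, 1944.
20. M. Pătraşcu, E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006. See also: Tight bounds for the partial-sums problem. SODA 2004.
21. J. M. Pollard. The fast Fourier transform in a finite field. *Math. Comp.* 25, 1971.
22. A. Schönhage. Storage modification machines. *SIAM J. Comput.* 9, 1980.
23. A. Schönhage, V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing* 7, 1971.
24. L. G. Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.

## Appendix: UW-RAM Subroutines

**Proof of Lemma 1.** We handle the $c$ segment positions in turn. For one position, shifts and masks place the corresponding segments $x$ and $y$ of the operands in the lowest $2s$ bits of each block. We OR this with a constant whose block $j$ is $j2^{2s}$.

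A content read now looks up $(j,x,y)$ for all $j$ at once. For a segment map, the table entry is the output segment in its final place. For an in-block move, it consists of the output bits that are copied from $x$, in their final places. In both cases, the OR of the $c$ results is the answer.

The tables have $cw2^{2s}\le cw2^{\varepsilon w/2}$ entries, each computable in $w^{O(1)}$ time. Their size and construction time are therefore $O(2^{\varepsilon w})$. ∎

**Blockwise operations.** Section 5.2 uses the following standard operations [14, 8, 9], which need only constantly many precomputed masks. A word is copied to all blocks by a content read in which all addresses are equal. For blockwise addition and comparison, we process the even and the odd blocks separately, moving the odd blocks to even positions. Each operand block then has an empty block above it, which absorbs the carry or holds a test bit. One subtraction turns the test bits into masks that select the desired blocks.
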